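# One instrument for many policies: identification of spillovers in panel vector autoregressions with local policy rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel of $N$ units has $N$ policy shocks, but one aggregate shift with fixed exposures supplies only one instrument. This paper shows that one instrument can identify the dynamic response of every unit to the shock of every other unit, with no exposure mapping. I assume that each policy follows an unknown rule in observed outcomes and a scalar shock, and that the policy shocks and the instrument are independent of the other disturbances. In linear models identified from second moments, the number of instruments that is necessary, and generically sufficient, is the largest number of rules that may react freely to the same outcome on impact. This number is one when each unit reacts to its own outcomes. Under monotonicity in the shock, continuity and full support, I give a necessary and sufficient condition for nonparametric identification, which a binary instrument can satisfy. One instrument also generically identifies linear spillovers when policies load, with a common coefficient, on their own unobserved outcome disturbances. For a linear model with a common rule and a Gaussian policy block, I obtain exact confidence sets for the rule and, given a strong instrument and a well-conditioned design, root-$T$ estimates of the responses.

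## 1 Introduction

Panel vector autoregressions (PVARs) with shift-share instruments are used to measure how regions respond to spending, wealth and credit shocks. Because regions trade with each other, a shock to one of them reaches the rest. Pala (2025) gives the instrumented PVAR a causal interpretation without interference. In his Section S5 he shows that spillovers bias the estimand, and he restores identification using a known exposure mapping and constant effects. The mapping, however, is often what the researcher hopes to learn.

Without it, the problem appears to have too few instruments. Each outcome depends on $N$ endogenous policies, and the instruments $s_ig_t$ are all multiples of one series $g_t$. Proxy VARs ordinarily use as many instruments as target shocks (Mertens and Ravn, 2013; Arias et al., 2021; Francis et al., 2026). With a single instrument, a local projection recovers one affine combination of the responses (Koo et al., 2026).

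This paper shows that the number of instruments needed is governed by how policy reacts to the economy. It does not grow with the density of the spillovers. The argument starts from a regression of the *instrument* on the whole panel. If the policy shocks can be recovered from the data, this regression depends on the data only through them. If an outcome enters only one policy rule, its coefficient can come only from that rule. One regression then reveals all $N$ rules, hence all $N$ shocks, hence their effects.

I obtain four results.

First, I allow unknown continuous rules that are monotone in their shocks, and I leave the outcome equations unrestricted. Under independence and full support, Theorem 1 gives the identified set of rules and an exact condition for identification of all responses. When units react only to their own outcomes, it is enough to have a binary instrument whose conditional probability is strictly monotone in each shock. The responses are averages over the whole distribution of the other disturbances, with no weighting by the first stage.

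Second, Theorem 2 gives the rank condition for linear PVARs. When the rules are restricted only by zeros, the order condition $k\ge N$ on the number of instruments becomes $k\geq\Delta$. Here $\Delta$ is the largest number of rules that may react to the same outcome. The matrix of effects is unrestricted, and so is the correlation across units within each type of shock.

Third, Theorem 3 treats the bivariate model of Pala (2025), where policy loads on the unobserved outcome disturbance with a common coefficient. I add arbitrary linear spillovers and require the two types of shock to be uncorrelated across all pairs of units. One instrument then generically identifies the exposure mapping itself.

Fourth, Proposition 1 covers estimation in a linear model with a common rule and jointly Gaussian policy shocks and instrument. With an unrestricted covariance of the policy shocks, $N$ may be a fixed small fraction of $T$. With a known low-dimensional structure for that covariance, $N$ may exceed $T$.

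These results rest on a form of invertibility, which local projections do not need. Theorems 1 and 2 exclude confounders that move policy without passing through observed outcomes.

The paper draws on several literatures. For a single shock, it is known that projecting the instrument on the innovations recovers the shock and its equation (Stock and Watson, 2018; Caldara and Herbst, 2019). Yang and Zha (2026) extend this to several shocks, each with its own instruments, and Angelini and Fanelli (2019) identify further shocks by restricting impact effects. The use of structural residuals as instruments is classical (Hausman and Taylor, 1983; Blanchard and Perotti, 2002). The difficulty here is that no equation has enough instruments to supply the first residual.

Work on unknown networks uses exogenous covariates that vary by unit (Manresa, 2016; de Paula et al., 2025) or a spatial autoregressive structure (Niu and Xu, 2026). Pfister and Peters (2022) economize on instruments by assuming sparse effects. I restrict the feedback and leave the effects free.

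The nonparametric argument is related to the use of density ratios in simultaneous equations (Matzkin, 2008; Berry and Haile, 2018) and in independent component analysis (Hyvärinen et al., 2019). Those papers invert the entire system, whereas I invert only the rules. It also uses the separability idea of Leontief (1947). To my knowledge, the order condition and the characterizations in Theorems 1 to 3 are new.

Section 2 sets out the framework and Section 3 the assumptions. Section 4 gives the identification results, Section 5 treats estimation, and Section 6 concludes. The supplementary material contains the proofs.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $\perp$ denotes independence. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2 Causal framework

Let $W_t\in\mathbb R^N$ collect the policies of the $N$ units, let $Y_t\in\mathbb R^M$ collect all their outcomes, and put $x_t=(W_t',Y_t')'$. The instrument $Z_t\in\mathbb R^k$ is common to the units. In a shift-share design it is the aggregate shift.

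The policy of unit $i$ follows the rule
$$W_{it}=f_i(Y_t,\eta_{it}),\tag{1}$$
where $\eta_{it}$ is a scalar policy shock. I write $f(y,e)$ for the vector with entries $f_i(y,e_i)$.

**Definition 1 (Feedback degree).** For each outcome $j$, let $A_j$ be the known set of units whose rule may react to it within the period. The feedback degree is $\Delta=\max_j\#A_j$.

If the taxes of a state respond within the quarter only to its own income and employment, then $\Delta=1$. Its income may still depend on the taxes of every state.

Following Rambachan and Shephard (2021), I index potential outcomes by shocks. For horizons $h=0,\dots,H$, let
$$x_{t+h}(e)=X_h(e,\nu_{t,h})$$
be the value of the panel when $\eta_t$ is set to $e\in\mathbb R^N$. The functions $X_h$ are measurable and unknown. The disturbances $\nu_{t,h}$ may have any dimension, and they include random coefficients and later shocks. We observe $x_{t+h}=x_{t+h}(\eta_t)$.

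**Definition 2 (Responses).** The responses are the distributions of $x_{t+h}(e)$, for $h\le H$ and almost every $e$ under the distribution of $\eta_t$.

Changing one coordinate of $e$ gives direct and spillover effects. Changing all of them gives aggregate effects.

The nonparametric statements are conditional on a value of the information set $\Omega_t$, the past of the whole panel, which I omit from the notation. The rules may therefore depend on the lags of every unit. An object is identified if it is the same in all structures that satisfy the assumptions and generate the observed distribution of $(Z_t,x_t,\dots,x_{t+H})$.

The linear results concern the stacked PVAR
$$x_t=\alpha+\Phi x_{t-1}+\tilde x_t,\qquad \tilde x_t=(\tilde W_t',\tilde Y_t')',$$
where $\Phi$ is unrestricted across units. For these results, identification means identification from $\Sigma=\operatorname{var}(\tilde x_t)$ and $\Gamma=\operatorname{cov}(\tilde x_t,Z_t)$. Subscripts $W$ and $Y$ denote their blocks.

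## 3 Assumptions

**Assumption 1 (Policy rules).** Each $f_i$ is continuous and does not depend on $y_j$ when $i\notin A_j$. For every $y$, $f_i(y,\cdot)$ is an increasing bijection of $\mathbb R$, and $f_i(0,e_i)=e_i$. For every $e$, $W_t(e)=f(Y_t(e),e)$.

The condition at $y=0$ only measures the shock in units of the policy. Let $r(y,\cdot)$ be the inverse of $f(y,\cdot)$, so that $\eta_t=r(Y_t,W_t)$. A rule does not react directly to the current policies of other units, but it may react to them through outcomes.

**Assumption 2 (Independence).** $(\eta_t,Z_t)\perp\nu_{t,0}$, and $\eta_t\perp\nu_{t,h}$ for $1\le h\le H$.

The policy shocks of different units may be dependent. As in Pala (2025), the instrument may also carry information about future shocks.

**Assumption 3 (Support and continuity).** The support of $x_t$ is $\mathbb R^{N+M}$. The distribution of $Z_t$ given $\eta_t=e$ has a version $\ell(e)$ that is weakly continuous in $e$.

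The instrument may be discrete. For the linear results, the next assumption replaces the first three.

**Assumption 4 (Linear effects).** $\Sigma$ is positive definite, and
$$\tilde Y_t=\Theta\tilde W_t+\nu_t,\qquad \operatorname{cov}(\eta_t,\nu_t)=0,\qquad\operatorname{cov}(Z_t,\nu_t)=0,$$
where $\Theta$ is any $M\times N$ matrix. Policy takes one of two forms:

- (F) *Feedback.* $\tilde W_t=\Psi\tilde Y_t+\eta_t$, with $\Psi$ in a known linear space $\mathcal P$.
- (C) *Confounding.* $M=N$ and $\tilde W_t=\rho\nu_t+\eta_t$, with $\rho$ an unknown scalar.

Write $\Sigma_\eta=\operatorname{var}(\eta_t)$, $\Sigma_\nu=\operatorname{var}(\nu_t)$ and $\kappa=\operatorname{cov}(\eta_t,Z_t)$. Since $\Sigma_\nu$ need not be diagonal, every policy is in general endogenous in every outcome equation.

The last assumption is used only for estimation.

**Assumption 5 (Sampling).**

1. $W_t=\alpha_W+R_t\psi+\eta_t$, where row $i$ of the $N\times q$ matrix $R_t$ holds the current outcomes of unit $i$ and finitely many of its lags. The vector $\psi$ lies in a known closed ball $\mathbb B\subset\mathbb R^q$.
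2. $k=1$, and $(\eta_t,Z_t)$ is i.i.d. normal with nonsingular covariance and $\mathbb E\eta_t=0$. Also, $x_t=\alpha_x+\sum_{h\ge0}B_h\eta_{t-h}+n_t$ with square-summable $B_h$. The process $n$ has mean zero and finite variance, and is independent of the process $(\eta,Z)$.
3. A known $N\times K$ matrix $S$ of rank $K$ has a column space that contains $\kappa$ and is invariant under $\Sigma_\eta$.

Part 2 rules out the anticipation that Assumption 2 allows. Part 3 always holds with $S=I_N$. It holds for any column space containing the exposure vector $s$ when $\kappa\propto s$ and $\Sigma_\eta=\sigma_u^2I+\sigma_f^2ss'$. The policy innovations in the simulations of Pala (2025) have this structure.

## 4 Identification

I begin with the regression of the instrument on the panel.

**Lemma 1.** *Under Assumptions 1 to 3, the distribution of $Z_t$ given $(W_t,Y_t)=(w,y)$ has a unique continuous version, namely $L(w,y)=\ell(r(y,w))$. In particular, $\ell=L(\cdot,0)$ is identified.*

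To see how this helps, suppose that $Z_t$ is scalar, all functions are smooth, and only unit $i$ reacts to outcome $j$. Let $\bar z(w,y)=\mathbb E[Z_t\mid W_t=w,Y_t=y]$. By the lemma, $\bar z(f(y,e),y)$ does not depend on $y$. Wherever the denominator is nonzero,
$$\frac{\partial f_i}{\partial y_j}=-\frac{\partial\bar z/\partial y_j}{\partial\bar z/\partial w_i}.$$
The spillovers do not appear in this formula. The general result requires one more definition.

**Definition 3 (Rigidity).** A *symmetry* is a map $\gamma(e)=(\gamma_1(e_1),\dots,\gamma_N(e_N))$ such that each $\gamma_i$ is an increasing bijection of $\mathbb R$ and $\ell\circ\gamma=\ell$. Consider paths of symmetries $(\gamma^\tau)_{\tau\in[0,1]}$ that are jointly continuous in $(\tau,e)$ and start at the identity. A set $A$ of units is *rigid* if every such path that moves only coordinates in $A$ is constant.

By Lemma 1, rigidity is a property of the observed distribution.

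**Theorem 1.** *Let Assumptions 1 to 3 hold.*

*(a) A rule $f^*$ of the form in Assumption 1, with inverse $r^*$, belongs to an observationally equivalent structure if and only if $e\mapsto r^*(y,f(y,e))$ is a symmetry for every $y$.*

*(b) The following are equivalent: (i) every $A_j$ is rigid; (ii) the rules are identified; (iii) the responses are identified.*

*When these conditions hold, $x_{t+h}(e)$ has the distribution of $x_{t+h}$ given $r(Y_t,W_t)=e$, for almost every $e$.*

Condition (i) involves neither the outcome equations nor their disturbances. To make it concrete, call shock $i$ *relevant* if there is no nonempty open interval on which $e_i\mapsto\ell(e)$ is constant for all values of the other coordinates.

**Corollary 1.** *Let Assumptions 1 to 3 hold.*

*(a) The set $\{i\}$ is rigid if and only if shock $i$ is relevant. Hence the responses are identified if $\Delta=1$ and all shocks are relevant.*

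*(b) Suppose the mean $m(e)$ of $\ell(e)$ exists and is continuously differentiable. If $\partial m/\partial e_A'$ has full column rank on a dense set, then $A$ is rigid. If $(\eta_t,Z_t)$ is normal with nonsingular covariance, this condition is also necessary.*

*(c) If all shocks are relevant and the level sets of $\ell$ are bounded, every set is rigid. The responses are then identified even when $\Delta=N$.*

Part (a) covers any binary instrument for which $\Pr(Z_t=1\mid\eta_t=e)$ is continuous and strictly monotone in each coordinate. Part (b) shows that identification does not depend on nonlinearity or nonnormality. Part (c) applies when $\eta_t$ given a binary $Z_t=z$ is normal with covariance $V_z$, and $V_0$ and $V_1-V_0$ are positive definite. It is a nonparametric counterpart of Rigobon (2003) for correlated shocks.

In the linear PVAR the solution is explicit. Let $\Lambda=\Sigma^{-1}\Gamma$ be the coefficient in the regression of $Z_t$ on $\tilde x_t$, with blocks $\Lambda_W$ and $\Lambda_Y$.

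**Theorem 2.** *Let Assumption 4(F) hold.*

*(a) $\Lambda_W=\Sigma_\eta^{-1}\kappa$. The identified set for $\Psi$ consists of the $\Psi^*\in\mathcal P$ such that*
$$\Psi^{*\prime}\Lambda_W=-\Lambda_Y\tag{2}$$
*and $\Sigma_{WW}-\Sigma_{WY}\Psi^{*\prime}$ is nonsingular. It is mapped one-to-one onto the identified set for $\Theta$ by*
$$\Theta^*=(\Sigma_{YW}-\Sigma_{YY}\Psi^{*\prime})(\Sigma_{WW}-\Sigma_{WY}\Psi^{*\prime})^{-1}.\tag{3}$$
*Thus $\Theta$ is identified if and only if no nonzero $\Xi\in\mathcal P$ satisfies $\Xi'\Lambda_W=0$.*

*(b) Suppose $\mathcal P$ imposes only $\Psi_{ij}=0$ for $i\notin A_j$. Then $\Theta$ is identified if and only if, for each $j$, the rows of $\Lambda_W$ indexed by $A_j$ are linearly independent. The order condition $k\ge\Delta$ is necessary, and it is sufficient for almost every $\kappa$.*

*(c) Suppose instead it is known only that each column of $\Psi$ has at most $\Delta$ nonzero entries. Then $\Psi$ and $\Theta$ are identified if every $\min(2\Delta,N)$ rows of $\Lambda_W$ are linearly independent.*

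With $Q=(I,-\Psi)$, the responses to the $N$ policy shocks are
$$\text{IRF}_h=\Phi^h\Sigma Q'(Q\Sigma Q')^{-1}.$$

In the leading case there is one instrument and each unit reacts to its own outcome. Then $\Psi_{ii}=-\Lambda_{Y,i}/\Lambda_{W,i}$, and (3) delivers all $N^2$ effects. The rank condition says that each shock helps to predict the instrument given the other shocks. This can hold for a unit with zero exposure, provided its shock is correlated with those of exposed units. Unrestricted feedback gives back the usual condition $k\geq N$. By part (c), two generic instruments suffice when each outcome enters a single rule and the researcher does not know which.

I now turn to confounding. A bivariate PVAR with a common impact matrix, as in Pala (2025), can be written as $\tilde W_{it}=\rho\nu_{it}+\eta_{it}$ and $\tilde Y_{it}=\theta\tilde W_{it}+\nu_{it}$. Assumption 4(C) adds arbitrary spillovers to the second equation. Define the observable quantities
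$$P=\Sigma_{YW}\Sigma_{WW}^{-1},\qquad V=(\Sigma_{YY}-P\Sigma_{WY})\Sigma_{WW}^{-1},\qquad\delta=P\Gamma_W-\Gamma_Y,$$
and let $\mathcal K=\operatorname{span}\{V^l\Gamma_W,V^l\delta:l\ge0\}$. Orthogonality and square roots below refer to the inner product $\langle a,b\rangle=a'\Sigma_{WW}^{-1}b$.

**Theorem 3.** *Let Assumption 4(C) hold with $k=1$ and $\kappa\ne0$. Then*
$$\rho=\frac{\langle\Gamma_W,\delta\rangle}{\langle\delta,\delta\rangle+\langle\Gamma_W,V\Gamma_W\rangle}.$$
*If $\rho=0$, then $\Theta=P$. If $\rho\neq0$, the following hold.*

*(a) $\Theta$ is identified on $\mathcal K$. It is identified on all of $\mathbb R^N$ if and only if $4\rho^2Vb=b$ for every $b\in\mathcal K^\perp$.*

*(b) $\mathcal K=\operatorname{span}\{(\Sigma_\nu\Sigma_\eta^{-1})^l\kappa:l\ge0\}$. For almost every $(\Sigma_\eta,\Sigma_\nu,\kappa)$ this space is $\mathbb R^N$, so $\Theta$ is identified whatever its value.*

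*(c) If one also imposes $\rho^2\Sigma_\nu\preceq\Sigma_\eta$, then $\Theta$ is always identified, and*
$$\Theta=P-\frac{I-(I-4\rho^2V)^{1/2}}{2\rho}.$$

The spanning condition in part (b) is Kalman's controllability condition. It fails when $N>1$ and $\Sigma_\nu\propto\Sigma_\eta$. Part (c) covers such cases whenever policy shocks explain at least half of the variance of every linear combination of policy innovations.

In the spillover specification of Pala (2025), $\Theta=\theta I+\varphi\mathcal R$, where the exposure matrix $\mathcal R$ has zero diagonal and unit row sums. Once $\Theta$ is known, so are $\theta$, $\varphi$ and, if $\varphi\ne0$, $\mathcal R$.

Period effects that are confounded with the instrument can also be accommodated. Suppose $M=N$, the rows of $\Theta$ have equal sums, and either $\Psi=\psi I$ or (C) holds. Let the columns of $O$ be a Euclidean orthonormal basis of the complement of $\mathbf 1$. Multiplying both equations by $O'$ removes arbitrary period effects and, because $O'\Theta=(O'\Theta O)O'$, preserves the form of the model. When the transformed system meets the conditions above, all differences between rows of $\Theta$ are identified.

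## 5 Estimation and inference

Let $\eta_t(p)=W_t-R_tp$ for a candidate rule $p$. Under Assumption 5, $\Sigma_\eta^{-1}\kappa=Sd$ for some $d\in\mathbb R^K$. Therefore
$$Z_t=\text{constant}+d'S'\eta_t(\psi)+v_t,\tag{4}$$
where the $v_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the entire panel.

Estimation has two steps. First, $\hat\psi$ minimizes over $p\in\mathbb B$ the residual sum of squares from regressing $Z_t$ on a constant and $S'\eta_t(p)$. Second, consider the response $\beta=a'B_hb$ of $a'x_{t+h}$ to a policy experiment $b$ in the column space of $S$. Regress $a'x_{t+h}$ on a constant and $S'\eta_t(\hat\psi)$, and multiply the vector of slopes by $b'S$ to obtain $\hat\beta$. Both regressions use $t=1,\dots,T$.

For inference in the manner of Anderson and Rubin (1949), fix a vector $s$, such as the exposures. Let $\text{AR}(p)$ be the $F$-statistic for adding the $q$ regressors $R_t's$ to the first regression.

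Let $X=(X_0,\dots,X_q)$ be the $T\times(q+1)K$ matrix that holds $S'W_t$ and the columns of $S'R_t$, demeaned over time. Fix $c_0>0$, and let $\mathcal E$ be the event that the eigenvalues of $X'X/T$ lie in $[c_0,1/c_0]$. Finally, put $\mu=\sqrt T|d|/\sigma$ and $\sigma_a^2=\max_{t\le T}\operatorname{var}(a'x_{t+h})$.

**Proposition 1.** *Let Assumption 5 hold.*

*(a) If $T>K+q+1$ and the regressors of the test have full rank almost surely at $p=\psi$, then $\text{AR}(\psi)\sim F_{q,T-K-q-1}$ for every $d$, including $d=0$.*

*(b) If $d\neq0$ and $\operatorname{var}(S'\eta_t)\preceq I/c_0$, there is a constant $C$, depending only on $(q,c_0,\mathbb B)$, such that*
$$\mathbb E\big[1_{\mathcal E}|\hat\psi-\psi|\big]\le C\Big(\frac1\mu+\frac{\sqrt K}{\mu^2}\Big),$$
$$\mathbb E\big[1_{\mathcal E}|\hat\beta-\beta|\big]\le C\sigma_a|S'b|\Big(\frac1{\sqrt T}+\frac1\mu+\frac{\sqrt K}{\mu^2}\Big).$$

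*(c) Suppose the rows of $X$, before demeaning, form a stationary Gaussian process. Let its covariance have eigenvalues in $[2c_0,1/(2c_0)]$, and let its spectral density have operator norm at most $C_1$. There is $c_1>0$, depending only on $(q,c_0,C_1)$, such that $\Pr(\mathcal E)\ge1-2e^{-c_1T}$ whenever $K\le c_1T$.*

Inverting the test in part (a) gives an exact confidence set for the rule. The unit effects collapse into the constant in (4), so the set needs no dynamic panel bias correction.

Under the conditions of parts (b) and (c), suppose $|d|/\sigma$ is bounded away from zero and $\sigma_a|S'b|$ is bounded. Both errors are then $O_p(T^{-1/2})$. Taking $S=I_N$ allows $N\le c_1T$, with no sparsity or factor structure. In the one-factor case after Assumption 5, $S$ need only span $s$ and $b$, so $K\le2$ however large $N$ is.

The common rule matters for these rates. Consider Theorem 2 with one instrument, diagonal $\Psi$ and i.i.d. normal data. Change $\Psi_{ii}$ by $u$, holding $\Sigma$, $\Lambda_W$ and $\sigma^2$ fixed. Only the conditional mean of $Z_t$ changes, so the Kullback–Leibler divergence is
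$$Tu^2\Lambda_{W,i}^2\operatorname{var}(\tilde Y_{it})/(2\sigma^2).$$
Moreover, $\sum_i\Lambda_{W,i}^2\le\operatorname{var}(Z_t)/\lambda_{\min}(\Sigma_\eta)$. If the variances are bounded, and $\sigma^2$ and $\lambda_{\min}(\Sigma_\eta)$ are bounded away from zero, the divergence is $O(Tu^2/N)$ for most units. Unit-specific rules are then identified, but learning all of them requires $T/N\to\infty$.

## 6 Conclusions

When policy shocks are recoverable through the policy rules, an aggregate instrument is informative about each rule separately. The number of instruments needed in a linear PVAR is then set by the overlap among the rules. With rules that react to own outcomes, one relevant instrument identifies all direct and spillover responses. The same holds nonparametrically under the monotonicity, independence, continuity and support conditions of Section 3. The researcher must defend a claim about what policymakers react to within the period, and no longer needs to specify who affects whom.

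The estimation theory covers only a common linear rule with a Gaussian policy block. Estimation of nonparametric rules and of the confounding model remains open, and I have not evaluated the procedure in simulations or in data.

# Supplementary material

## S1 Proofs

I drop the date $t$ where it is not needed.

### Proof of Lemma 1

The map $(y,e)\mapsto(y,f(y,e))$ is a continuous bijection of $\mathbb R^{M+N}$, so it is a homeomorphism by invariance of domain. Hence $r$ is continuous and $(Y,\eta)$ has full support.

By Assumption 2, the distribution of $Z$ given $(\eta,\nu_0)$ is $\ell(\eta)$. The vector $x$ is a function of $(\eta,\nu_0)$, and $\eta=r(Y,W)$ is a function of $x$. By iterated expectations, the distribution of $Z$ given $x$ is $\ell(r(Y,W))$, and this version is continuous. Two continuous versions agree on a closed set of probability one, which is the whole space by Assumption 3. Finally, $r(0,w)=w$. ∎

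### Proof of Theorem 1

*Step 1 (necessity in (a)).* By Lemma 1, an observationally equivalent structure has the same $L$, and hence the same $\ell$. Thus
$$\ell(r^*(y,w))=\ell(r(y,w))\quad\text{for all }(w,y).\tag{S1}$$
Setting $w=f(y,e)$ shows that (S1) is equivalent to the condition in (a).

*Step 2 (sufficiency in (a)).* Suppose (S1) holds, and put $\eta^*=r^*(Y,W)$. The distribution of $Z$ given $x$ is $\ell(\eta^*)$. Therefore $Z\perp x\mid\eta^*$, and $Z$ given $\eta^*=e$ has distribution $\ell(e)$.

Any probability kernel into a Euclidean space is the distribution of a jointly measurable function of the conditioning value and a uniform variable (Kallenberg, 2002, Lemma 3.22). Choose such functions:

- $F_0(e,\cdot)$ for $Y$ given $\eta^*=e$;
- $F_1(e,\cdot)$ for $\ell(e)$;
- $F_2(x,z,\cdot)$ for $(x_{t+1},\dots,x_{t+H})$ given $(x_t,Z_t)=(x,z)$.

Draw independently a copy $\eta^\circ$ of $\eta^*$ and uniform variables $U_0,U_1,U_2$. Define
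$$Y^\circ(e)=F_0(e,U_0),\qquad W^\circ(e)=f^*(Y^\circ(e),e),\qquad Z^\circ=F_1(\eta^\circ,U_1),$$
$$(x^\circ_{t+h}(e))_{1\le h\le H}=F_2\big(x_t^\circ(e),F_1(e,U_1),U_2\big).$$
Take $\nu_0=U_0$ and $\nu_h=(U_0,U_1,U_2)$ for $h\geq1$. Because $Z\perp x\mid\eta^*$, the pair $(x_t^\circ(\eta^\circ),Z^\circ)$ has the distribution of $(x_t,Z_t)$. The function $F_2$ then reproduces the remaining dates. This structure satisfies Assumptions 1 to 3.

*Step 3 ((i) implies (ii)).* Let $f^*$ be observationally equivalent, and let $\gamma_y=r^*(y,f(y,\cdot))$. This is a symmetry, and $\gamma_0$ is the identity. Suppose $\gamma_y$ is the identity and $y'$ differs from $y$ only in coordinate $j$. The path $\tau\mapsto\gamma_{y+\tau(y'-y)}$ moves only coordinates in $A_j$, because the other rules do not depend on $y_j$. By rigidity, $\gamma_{y'}$ is the identity. Every $y$ can be reached from $0$ one coordinate at a time, so $f^*=f$.

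*Step 4 ((ii) implies (i)).* If $A_j$ is not rigid, take a nonconstant path $\gamma^\tau$ as in Definition 3, and set
$$r^*(y,w)=\gamma^{\min(1,|y_j|)}(r(y,w)).$$
Its inverse $f^*$ is continuous by invariance of domain. It is monotone and normalized, and it adds dependence only on $y_j$ and only for units in $A_j$. It differs from $f$, and it is observationally equivalent by (a).

*Step 5 ((ii) is equivalent to (iii)).* If $f$ is identified, $\eta$ is a known function of $x_t$. Since $\eta\perp\nu_h$, the distribution of $X_h(\eta,\nu_h)$ given $\eta=e$ is that of $X_h(e,\nu_h)$ for almost every $e$. This proves (iii) and the final statement of the theorem.

Conversely, let $f^*\ne f$ be observationally equivalent. The set $\{(y,e):f^*(y,e)\ne f(y,e)\}$ is open and nonempty, so $(Y,\eta)$ falls in it with positive probability. Hence $\Pr\{W(e)\ne f^*(Y(e),e)\}>0$ for a set of $e$ of positive probability. In the structure with rule $f^*$ this probability is zero for every $e$. The responses therefore differ at $h=0$. ∎

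### Proof of Corollary 1

(a) Suppose a path moves only coordinate $i$, and moves some value $u$. The values $\gamma_i^\tau(u)$ fill a nondegenerate interval. On that interval $\ell(\cdot,e_{-i})=\ell(u,e_{-i})$ for every $e_{-i}$, so shock $i$ is not relevant.

Conversely, suppose $\ell$ is constant in $e_i$ on an open interval $I$. Choose an increasing bijection $\gamma_i\ne\mathrm{id}$ that equals the identity outside $I$. Then $(1-\tau)\,\mathrm{id}+\tau\gamma_i$ defines a nonconstant path of symmetries.

(b) At a point $e$ of full rank, $m$ is locally injective in $e_A$. A curve $\tau\mapsto\gamma^\tau(e)$ as in Definition 3 changes only $e_A$ and keeps $m$ constant. The set $\{\tau:\gamma^\tau(e)=e\}$ is thus nonempty, open and closed, so it equals $[0,1]$. By density and continuity, $\gamma^\tau$ is the identity.

In the normal case, $\ell(e)$ depends on $e$ only through the affine function $m(e)$. If the rank condition fails, some $b\neq0$ supported on $A$ leaves $m$ unchanged. Then $e\mapsto e+\tau b$ is a nonconstant path of symmetries.

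(c) I iterate a symmetry, a device used in triangular models by D'Haultfœuille and Février (2015) and Torgovitsky (2015). Let $\gamma$ be a symmetry with $\gamma_i\neq\mathrm{id}$, and let $I$ be a connected component of the open set $\{u:\gamma_i(u)\ne u\}$.

For any $e$, the iterates $\gamma^{n}(e)$ stay in one level set of $\ell$, so they are bounded. Each coordinate is monotone in $n$, so they converge to a fixed point $e^\infty$. By continuity, $\ell(e)=\ell(e^\infty)$. For every $e_i\in I$, the limit $e^\infty_i$ is the same endpoint of $I$. The other coordinates of $e^\infty$ do not depend on $e_i$. Hence $\ell$ is constant in $e_i$ on $I$, which contradicts relevance. The identity is therefore the only symmetry. ∎

### Proof of Theorem 2

(a) For a candidate $(\Psi^*,\Theta^*)$, let $Q^*=(I_N,-\Psi^*)$ and $R^*=(-\Theta^*,I_M)$. The candidate satisfies Assumption 4(F) exactly when
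$$R^*\Sigma Q^{*\prime}=0\qquad\text{and}\qquad R^*\Sigma\Lambda=0.\tag{S2}$$
The first condition makes the row spaces of $Q^*$ and $R^*$, of dimensions $N$ and $M$, orthogonal under $\Sigma$. The stacked matrix is therefore nonsingular, and the candidate system has a unique solution for $\tilde x$.

The first condition also says that the lower block of $\Sigma Q^{*\prime}$ equals $\Theta^*$ times the upper block. Since $\Sigma Q^{*\prime}$ has rank $N$, such a $\Theta^*$ exists if and only if the upper block $\Sigma_{WW}-\Sigma_{WY}\Psi^{*\prime}$ is nonsingular. It is then given by (3). Counting dimensions,
$$\ker(R^*\Sigma)=\operatorname{col}(Q^{*\prime}).\tag{S3}$$

By (S3), the second condition in (S2) holds if and only if $\Lambda=Q^{*\prime}D$ for some $D$. The upper block forces $D=\Lambda_W$, and the lower block is (2). Equation (S3) also shows that $\Theta^*$ determines $\operatorname{col}(Q^{*\prime})$, and hence $\Psi^*$, so the map (3) is one-to-one. At the true parameter,
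$$\kappa=Q\Sigma\Lambda=Q\Sigma Q'\Lambda_W=\Sigma_\eta\Lambda_W.$$

The solutions of (2) in $\mathcal P$ are $\Psi+\Xi$ with $\Xi\in\mathcal P$ and $\Xi'\Lambda_W=0$. The nonsingularity condition holds at $\Psi$, and hence for all small $\Xi$. This gives the last claim of (a).

(b) Row $j$ of $\Xi'\Lambda_W$ is $\sum_{i\in A_j}\Xi_{ij}\Lambda_{W,i}$, and the columns of $\Xi$ vary freely of each other. This gives the rank condition, which requires $k\ge\Delta$. For almost every $N\times k$ matrix, any set of at most $k$ rows is linearly independent. Since $\kappa\mapsto\Sigma_\eta^{-1}\kappa$ is a linear bijection, $k\geq\Delta$ suffices for almost every $\kappa$.

(c) This is the uniqueness argument of Donoho and Elad (2003). The difference $\Xi$ of two admissible solutions of (2) has at most $\min(2\Delta,N)$ nonzero entries per column, and $\Xi'\Lambda_W=0$. Hence $\Xi=0$. ∎

### Proof of Theorem 3

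*Step 1 (the identified set).* For a candidate $(\rho,\Theta)$, put $E=P-\Theta$. Then $\nu=E\tilde W+(\tilde Y-P\tilde W)$, and the two terms are uncorrelated. Thus
$$\operatorname{cov}(\nu,\tilde W)=E\Sigma_{WW},\qquad \Sigma_\nu=E\Sigma_{WW}E'+V\Sigma_{WW},\qquad\operatorname{cov}(\nu,Z)=E\Gamma_W-\delta.$$
The restriction $\operatorname{cov}(\nu,\tilde W-\rho\nu)=0$ reads $E\Sigma_{WW}=\rho\Sigma_\nu$. It implies that $E\Sigma_{WW}$ is symmetric, which means that $E$ is self-adjoint for $\langle\cdot,\cdot\rangle$. For self-adjoint $E$, $\Sigma_\nu=(E^2+V)\Sigma_{WW}$. The candidate therefore satisfies Assumption 4(C) if and only if
$$E\text{ is self-adjoint},\qquad E=\rho(E^2+V),\qquad E\Gamma_W=\delta.\tag{S4}$$

From (S4),
$$\langle\Gamma_W,\delta\rangle=\rho\big(\langle\delta,\delta\rangle+\langle\Gamma_W,V\Gamma_W\rangle\big).$$
The factor in parentheses is positive, because $\Sigma$ is positive definite and $\Gamma_W=\kappa\ne0$. This identifies $\rho$. If $\rho=0$, then $E=0$.

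*Step 2 (part (a)).* Let $\rho\neq0$. Any solution $E$ commutes with $V=E/\rho-E^2$, so
$$EV^l\Gamma_W=V^l\delta,\qquad EV^l\delta=V^l(\delta/\rho-V\Gamma_W).$$
All solutions therefore agree on $\mathcal K$ and leave it invariant. Being self-adjoint, they also leave $\mathcal K^\perp$ invariant. The quadratic equation in (S4) is equivalent to
$$(I-2\rho E)^2=I-4\rho^2V.\tag{S5}$$
If the right side vanishes on $\mathcal K^\perp$, self-adjointness forces $I-2\rho E=0$ there, and the solution is unique. Otherwise, reversing the sign of $I-2\rho E$ on $\mathcal K^\perp$ gives a different solution of (S4).

*Step 3 (part (b)).* The space $\mathcal K$ is $E$-invariant and contains $\kappa$, and it is spanned by polynomials in $E$ applied to $\kappa$. It is thus the smallest $E$-invariant space containing $\kappa$.

Let $J=\Sigma_\nu\Sigma_\eta^{-1}$, which is diagonalizable with positive eigenvalues. Since $\Sigma_{WW}=\Sigma_\eta+\rho^2\Sigma_\nu$, we have $E=\rho J(I+\rho^2J)^{-1}$. The function $u\mapsto\rho u/(1+\rho^2u)$ is injective on $(0,\infty)$, so $E$ and $J$ are polynomials in each other. This gives the expression for $\mathcal K$.

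The determinant of $(\kappa,J\kappa,\dots,J^{N-1}\kappa)$ is a rational function of $(\Sigma_\eta,\Sigma_\nu,\kappa)$. It is a nonzero Vandermonde determinant at $\Sigma_\eta=I$, $\Sigma_\nu=\operatorname{diag}(1,\dots,N)$ and $\kappa=\mathbf 1$. Hence it is nonzero almost everywhere.

*Step 4 (part (c)).* We have $I-2\rho E=(\Sigma_\eta-\rho^2\Sigma_\nu)\Sigma_{WW}^{-1}$. Under the added restriction, this operator is positive semidefinite for $\langle\cdot,\cdot\rangle$. It is therefore the unique such square root in (S5). ∎

### Proof of Proposition 1

(a) Given the panel, (4) is a normal linear model with fixed regressors. At $p=\psi$ the added regressors have coefficient zero, so the statistic has the stated distribution.

(b) Below, $c$ and $C$ are positive constants that depend only on $(q,c_0,\mathbb B)$. We may assume $(q+1)K\le T$, since otherwise $\mathcal E$ is empty.

*Step 1 (the rule).* Condition on a panel in $\mathcal E$. Put $u(p)=(1,-p')'$ and $G(p)=X(u(p)\otimes I_K)$, the demeaned matrix of the $S'\eta_t(p)$. The singular values of $G(p)/\sqrt T$ lie in $[\sqrt{c_0},C]$ on $\mathbb B$. Let $\Pi(p)$ be the projection on its columns, and let $m=G(\psi)d$. By (4), the residual sum of squares satisfies
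$$\text{RSS}(p)-\text{RSS}(\psi)=|(I-\Pi(p))m|^2+\xi(p)-\xi(\psi),$$
where
$$\xi(p)=2m'(I-\Pi(p))v-v'\Pi(p)v.$$

The squared distance from $u(\psi)$ to the line through $u(p)$ is at least $|p-\psi|^2/|u(p)|^2$, by Lagrange's identity. Hence
$$|(I-\Pi(p))m|^2=\min_{d^*}\big|X\big(u(\psi)\otimes d-u(p)\otimes d^*\big)\big|^2\ge cT|d|^2|p-\psi|^2.$$

Let $\partial$ be any partial derivative in $p$ of order between $1$ and $q+1$. The matrix $\partial\Pi(p)$ has operator norm at most $C$, because $G(p)$ is affine in $p$ and well conditioned. Its range lies in that of $X$, so its rank is at most $(q+1)K$. Its trace is zero, because $\operatorname{tr}\Pi(p)=K$ for all $p$. Since $v$ is normal,
$$\mathbb E(\partial\xi(p))^2=4\sigma^2|\partial\Pi(p)\,m|^2+2\sigma^4\operatorname{tr}\big[(\partial\Pi(p))^2\big]\le C(\sigma^2T|d|^2+\sigma^4K).$$

By Sobolev's inequality, the supremum of a smooth function on $\mathbb B$ is at most a constant times the sum of the $L^2(\mathbb B)$ norms of its derivatives of orders $0$ to $q$. Applying this to $\nabla\xi$ gives
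$$\mathbb E\sup_{\mathbb B}|\nabla\xi|\le C(\sigma\sqrt T|d|+\sigma^2\sqrt K).$$
Finally, $\text{RSS}(\hat\psi)\le\text{RSS}(\psi)$ implies $cT|d|^2|\hat\psi-\psi|\le\sup_{\mathbb B}|\nabla\xi|$. This proves the first bound, conditionally on every panel in $\mathcal E$.

*Step 2 (replacing $\hat\psi$ by $\psi$).* Let $y_t=a'(x_{t+h}-\alpha_x)$ and
$$\hat\beta(p)=b'S(G(p)'G(p))^{-1}G(p)'y,$$
so that $\hat\beta=\hat\beta(\hat\psi)$. On $\mathcal E$ this function is Lipschitz in $p$ with constant $C|S'b||y|/\sqrt T$. Step 1 and $\mathbb E|y|\le\sigma_a\sqrt T$ give
$$\mathbb E\big[1_{\mathcal E}|\hat\beta-\hat\beta(\psi)|\big]\le C\sigma_a|S'b|\big(\mu^{-1}+\sqrt K\mu^{-2}\big).$$

*Step 3 (the regression on the true shocks).* Let $g_t=S'\eta_t$. By Assumption 5(3), the component of $\eta_t$ orthogonal to the columns of $S$ is uncorrelated with $g_t$, and hence independent of it. Put $\lambda_l=(S'S)^{-1}S'B_l'a$, with $\lambda_l=0$ for $l<0$. Then $b'S\lambda_h=\beta$, and
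$$y_t=\lambda_h'g_t+\varepsilon_t,\qquad\varepsilon_t=\sum_{j\ne t}\lambda_{t+h-j}'g_j+n_t^*,$$
where $n^*$ is independent of the process $g$. The terms of $\varepsilon_t$ are uncorrelated, and their variances sum to at most $\sigma_a^2$.

Let $\mathbf g$ be the $T\times K$ matrix with rows $g_t'$. Set $\omega=\mathbf g(\mathbf g'\mathbf g)^{-1}S'b$ on the event $\{\mathbf g'\mathbf g\succeq c_0TI\}$, which contains $\mathcal E$, and $\omega=0$ elsewhere. Then $|\omega|^2\le\bar\omega^2:=|S'b|^2/(c_0T)$. On $\mathcal E$, the normal equations give
$$\hat\beta(\psi)-\beta=\omega'\varepsilon-\hat\iota\,\omega'\mathbf 1,\qquad|\hat\iota|\le\frac{|\varepsilon|}{\sqrt T}\Big(1+\frac{|\bar g|}{\sqrt{c_0}}\Big).$$
Here $\hat\iota$ is the intercept in the regression of $\varepsilon$ on $(\mathbf 1,\mathbf g)$, and $\bar g$ is the sample mean of $g_t$.

Multiply the $g_t$ by independent random signs. This preserves their joint distribution and multiplies each $\omega_t$ by its own sign. Averaging over the signs gives $\mathbb E(\omega'\mathbf 1)^4\le3\bar\omega^4$ and
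$$\mathbb E(\omega'\varepsilon)^2\le2\sum_{t=1}^T\sum_{j\ne t}\mathbb E\big[\omega_t^2(\lambda_{t+h-j}'g_j)^2\big]+\sum_{t=1}^T\mathbb E\omega_t^2\;\mathbb E n_t^{*2}.$$

For fixed $j$ and $\lambda$, exchangeability makes $\mathbb E[\omega_t^2(\lambda'g_j)^2]$ the same for all $t\neq j$ in the sample. It is therefore at most $\bar\omega^2\,\mathbb E(\lambda'g_j)^2/(T-1)$. Likewise $\mathbb E\omega_t^2\le\bar\omega^2/T$. Hence $\mathbb E(\omega'\varepsilon)^2\le4\bar\omega^2\sigma_a^2$.

Also, $\mathbb E|\varepsilon|^2\le T\sigma_a^2$ and $\mathbb E|\bar g|^4\le3(K/(c_0T))^2\le C$. Hölder's inequality with exponents $(2,4,4)$ gives $\mathbb E[1_{\mathcal E}|\hat\iota\,\omega'\mathbf 1|]\le C\sigma_a\bar\omega$. Thus
$$\mathbb E\big[1_{\mathcal E}|\hat\beta(\psi)-\beta|\big]\le C\sigma_a|S'b|/\sqrt T,$$
and Step 2 completes the second bound.

(c) Constants may now also depend on $C_1$. Let $\Sigma_X$ be the covariance of a row before demeaning. For a unit vector $z$, $Xz$ is a centered normal vector whose covariance has operator norm at most $C$. Moreover, $\big|\mathbb E|Xz|^2/T-z'\Sigma_Xz\big|\le C/T$.

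The variable $|Xz|^2$ is a sum of at most $T$ independent $\chi_1^2$ variables with weights in $[0,C]$. By Bernstein's inequality, it deviates from its mean by more than $c_0T/8$ with probability at most $2e^{-cT}$.

The unit sphere has a $1/4$-net with at most $9^{(q+1)K}$ points, and the operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net (Vershynin, 2018, Chapter 4). With probability at least $1-2\cdot9^{(q+1)K}e^{-cT}$, the operator norm of $X'X/T-\Sigma_X$ is therefore at most $c_0/4+2C/T$.

Since $1\le K\le c_1T$, a sufficiently small $c_1$ makes this bound at most $c_0/2$ and the probability at least $1-2e^{-c_1T}$. The hypothesis on $\Sigma_X$ implies $c_0\le1/2$, so $\mathcal E$ holds on that event. ∎
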